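# Minimax Estimation of the Depth of Markov Paths of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately the Markov half-space depth of a path with $n$ transitions can be recovered from a training trajectory of length $N$. The guarantee of Fernández and Clémençon, who introduced this depth, involves the inverse of the smallest transition depth and deteriorates at least linearly in $n$ on typical paths. We show that long paths are in fact easier to score. For chains on $[0,1]^d$ whose transition density is bounded above and below and is $\beta$-Hölder in the current state, the minimax error is of exact order $(Nn)^{-\beta/(2\beta+d)}+N^{-1/2}$, for all $N$, $n$ and $d$, when $\beta>d/2$. The threshold $d/2$ is sharp: below it a third term $N^{-\beta/d+o(1)}$ appears. No lower bound on the transition depths is assumed, nor any smoothness in the arrival state.

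**Keywords:** Statistical depth · Markov chains · Minimax rates · Anomaly detection

## 1 Introduction

A statistical depth ranks the points of $\mathbb R^d$ from central to outlying [16]. Fernández and Clémençon [9] carried this idea over to trajectories of a Markov chain, by taking the geometric mean of the depths of the successive transitions. The resulting score compares paths of different lengths, but it depends on the transition kernel and must be learnt from data.

Their non-asymptotic guarantee [9, Theorem 3] bounds the relative error of a plug-in estimate by a multiple of the error on the kernel, divided by the smallest transition depth along the path. We know of no later improvement. Put $s=\beta/(2\beta+d)$. With the usual nonparametric accuracy $N^{-s}$ for the kernel, this guarantee is no better than $nN^{-s}$ on a typical path. The present paper replaces it by
$$(Nn)^{-s}+N^{-1/2}\qquad(\beta>d/2),$$
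using a new estimator, and proves that this rate is optimal. It also finds the optimal exponent for every $\beta\le d/2$.

Earlier work covers transition densities [6,14], empirical depth regions [3], conditional depths [5] and the depth of extreme points [8]. Root-$N$ estimation of *linear* averages of a regression function under an unknown design is studied in [11]. Our target is an average of logarithms of minima over directions. The logarithm is singular near the boundary of the state space, and the minimizing direction may be neither unique nor stable. The main step is to show that a nearly minimizing direction can nevertheless be found with a second-order loss, on average over the point to be scored.

Several tools are borrowed.

- The one-step correction with sample splitting is classical. Our weights use the recursion of Deshpande, Mackey, Syrgkanis and Taddy [7], with different step sizes.
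- The boundary decomposition is a simple form of cap covering [2]. Lemma 2 is akin to the rolling-ball estimate of Schütt and Werner [15]. Lemma 3 is a version of the ridgelet frame bound of Candès [4].
- The lower bounds use coupled sign perturbations as in [13], and moment matching [12]. Aronow and Lopatto [1] apply the latter to variance estimation under a rough design.

Section 2 recalls the Markov depth and specifies the model. Section 3 states the results and describes the estimator. Section 4 draws a consequence for anomaly detection, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Background and Preliminaries

We write $|A|$ for Lebesgue (outer) measure, $\mathbb I$ for indicators and $\mathbb S$ for the unit sphere of $\mathbb R^d$. We set $H_{u,y}=\{z:\langle u,z-y\rangle\ge0\}$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $d,\beta,L,a,b$ below and, in the lower bound, on $\kappa$.

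### 2.1 Markovian Path Depth

Let $D$ be a depth on $\mathbb R^d$, let $\Pi$ be a transition kernel and let $\mathbf x=(x_0,\dots,x_n)$. The Markov depth of [9] is
$$D_\Pi(\mathbf x)=\Big(\prod_{i=1}^nD_i\Big)^{1/n},\qquad D_i=D_{\Pi_{x_{i-1}}}(x_i).$$
Consider the following condition, in which $\|P-P'\|_{\mathcal A}=\sup_{A\in\mathcal A}|P(A)-P'(A)|$ for a class $\mathcal A$ of Borel sets.

**(L)** (Lipschitz depth) $\sup_y|D_P(y)-D_{P'}(y)|\le C_d\|P-P'\|_{\mathcal A}$ for all laws $P,P'$.

Given a second kernel $\hat\Pi$, let $\hat D_i$ be its transition depths and let $\delta_i=C_d\|\Pi_{x_{i-1}}-\hat\Pi_{x_{i-1}}\|_{\mathcal A}$. Theorem 3 of [9] asserts that, if (L) holds and all the $D_i$ and $\hat D_i$ exceed $\epsilon>0$, then
$$|D_{\hat\Pi}(\mathbf x)-D_\Pi(\mathbf x)|\le\frac74\,\frac{D_\Pi(\mathbf x)}{\epsilon}\,\max_i\delta_i.\tag{1}$$

Except in Proposition 1, $D$ is the half-space depth $D_P(y)=\inf_{u\in\mathbb S}P(H_{u,y})$. It satisfies (L) with $C_d=1$ and $\mathcal A$ the class of half-spaces.

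### 2.2 The Statistical Model

Fix $d\ge1$, $\beta,L>0$ and $0<a<1<b$. Let $E=[0,1]^d$ and $\beta_0=\lceil\beta\rceil-1$. We observe a training trajectory $X_0,\dots,X_N$ in $E$, with arbitrary initial law and kernel $\Pi_x(dy)=\pi(x,y)\,dy$. We also observe a path $\mathbf Y=(Y_0,\dots,Y_n)$ in $E$, which is to be scored.

**(H1)** (Bounded density) $a\le\pi\le b$ on $E^2$.

**(H2)** (Smoothness in the current state) For each $y$, the partial derivatives of $\pi(\cdot,y)$ of orders $1,\dots,\beta_0$ are bounded by $L$. Those of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant $L$.

**(H3)** (Diffuse path) $\mathbf Y$ is independent of the training data. For $i\ge1$, the law of $Y_i$ given $Y_0,\dots,Y_{i-1}$ has a density bounded by $b$.

Condition (H3) covers new trajectories of the chain. It also covers abnormal paths with unknown dynamics, which need not be Markovian or stationary. Some such condition is needed for length to help, since a constant path has the same depth for every $n$.

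The minimax risk is
$$\mathcal R(N,n)=\inf_{\hat D}\ \sup\ \mathbb E\,|\hat D-D_\Pi(\mathbf Y)|.$$
The infimum is over all functions of the two observed paths. The supremum is over all kernels, initial laws and laws of $\mathbf Y$ satisfying (H1)–(H3).

**Example 1** (Limits of the plug-in bound). Let $\mathbf Y$ be drawn from $\Pi$. The depth $D_i$ is at most $b$ times the first coordinate of $Y_i$, so $\mathbb P(\min_iD_i>bt)\le e^{-ant}$. Thus $\epsilon=O_{\mathbb P}(1/n)$ in (1). Meanwhile $D_\Pi(\mathbf Y)$ stays away from $0$ in probability, by (7) below. The right-hand side of (1) is therefore at least of the order of $n$ times the error on the kernel.

## 3 Estimating the Depth of Markov Paths

### 3.1 Plug-in Estimates

We begin with an elementary sharpening of (1), valid in its full generality.

**Proposition 1.** *Let $D$ be any depth satisfying (L).*

*(i) If all the $D_i$ and $\hat D_i$ are positive, then*
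$$|D_{\hat\Pi}(\mathbf x)-D_\Pi(\mathbf x)|\le\frac{D_\Pi(\mathbf x)}n\sum_{i=1}^n\frac{\delta_i}{\min(D_i,\hat D_i)}.$$
*Hence (1) holds with $1$ in place of $7/4$. It holds with no smaller constant.*

*(ii) Let the path be random, with $\mathbb P(D_i\le t)\le Kt$ for all $i$ and $t>0$. Suppose that $\max_i\delta_i\le\delta$ almost surely, for a constant $\delta>0$. Then $D^\delta=\prod_i(\hat D_i+\delta)^{1/n}$ satisfies, for every $n$,*
$$\mathbb E\,|\log D^\delta-\log D_\Pi(\mathbf x)|\le2K\delta\log\Big(e+\frac e{2K\delta}\Big).$$

Part (ii) removes the growth in $n$, but its bound remains tied to the error on the kernel.

### 3.2 The Minimax Rate

Our main result shows that the depth of a long path can be estimated much more accurately than the kernel itself.

**Theorem 1** (Minimax rate). *Let $s=\beta/(2\beta+d)$. The following hold for all $N\ge2$ and $n\ge1$.*

*(i) Under (H1)–(H3), the estimator $\widetilde D$ of Algorithm 1 satisfies*
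$$\mathbb E\,|\widetilde D-D_\Pi(\mathbf Y)|\le\mathbb E\Big|\log\frac{\widetilde D}{D_\Pi(\mathbf Y)}\Big|\le C\Big\{(Nn)^{-s}+N^{-1/2}+N^{-\beta/d}\log^{19}N\Big\}.$$

*(ii) For every $\kappa>0$,*
$$\mathcal R(N,n)\ge c\,\big\{(Nn)^{-s}+N^{-1/2}+N^{-\beta/d-\kappa}\big\}.$$

*In particular, if $\beta>d/2$, then $\mathcal R(N,n)\asymp(Nn)^{-\beta/(2\beta+d)}+N^{-1/2}$.*

For $\beta>d/2$ the two lengths multiply, until the parametric rate is reached at $n\asymp N^{d/(2\beta)}$. For $\beta<d/2$ that rate is out of reach for every $n$.

For instance, take $d=\beta=1$ and $n=\sqrt N$. With a kernel error of order $N^{-1/3}$, the bound (1) diverges and Proposition 1(ii) gives at best $N^{-1/3}\log N$. The optimal error is $N^{-1/2}$.

### 3.3 Construction of the Estimator

**Boxes.** Consider the intervals $[2^{-k},2^{1-k}]$, $k\ge2$, and their images under $z\mapsto1-z$. A *box* $Q$ is a product of $d$ such intervals. The boxes tile $(0,1)^d$, and
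$$\sum_Q|Q|^\nu=\Big(2\sum_{k\ge2}2^{-k\nu}\Big)^d<\infty\qquad\text{for all }\nu>0.\tag{2}$$
Let $T=T_Q$ map $Q$ onto $Q_0=[1,2]^d$, acting on each coordinate as $z\mapsto2^kz$ or $z\mapsto2^k(1-z)$. Put $R=T(E)\cap[0,\Lambda]^d$ and $p_x(z)=\pi(x,T^{-1}z)$. For $y\in Q_0$ define
$$G_x(u,y)=\int_{R\cap H_{u,y}}p_x,\qquad\Delta_x(y)=\min_{u\in\mathbb S}G_x(u,y).$$
Lemma 1 provides positive constants $\Lambda\ge4$, $c_0$ and $C_0$, independent of $Q$, such that
$$D_{\Pi_x}(T^{-1}y)=|Q|\,\Delta_x(y),\qquad c_0\le G_x(u,y)\le C_0.\tag{3}$$

**Sequential weights.** Let $m=\lfloor N/2\rfloor-1$. Call a bandwidth $h\le1$ *admissible* if $mh^d\ge\log^4N$. Let $U(z)$ be the vector of monomials of degree at most $\beta_0$, scaled by a constant so that $\|U\|\le1$ on $[-1,1]^d$. Given $x\in E$, put
$$U_k=U\Big(\frac{X_k-x}h\Big)\mathbb I\{\|X_k-x\|_\infty\le h\},\qquad\tau_k=\max\Big(1-\frac km,\frac1{\log^2N}\Big),\qquad\gamma_k=\frac1{mh^d\tau_k^2}.$$
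Starting from $V_0=U(0)$, define for $1\le k\le m$
$$w_k=\gamma_k\langle V_{k-1},U_k\rangle,\qquad V_k=V_{k-1}-w_kU_k.$$
For a function $\varphi$, restricted to $R$ and extended by zero, we estimate $\int_R\varphi p_x$ by
$$\hat P_{x,h}[\varphi]=|Q|^{-1}\sum_{k=1}^mw_k\,\varphi(TX_{k+1}).$$
Let $\tilde P_{x,h}$ be the same statistic computed from the second half $(X_{m+1+k})_{0\le k\le m+1}$ of the trajectory.

**Scales.** Take a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $\Phi$ be its primitive vanishing at $-\infty$. Then $\psi(t)=\Phi(t)-\Phi(t/2)$ is a Schwartz function with Fourier support in $\{1/2\le|\xi|\le2\}$. Put $\Psi_0=\Phi$ and $\Psi_j(t)=\psi(2^jt)$ for $j\ge1$, so that $\sum_{j=0}^J\Psi_j(t)=\Phi(2^Jt)$.

Call $Q$ *large* if $|Q|\ge N^{-3/4}$. For such a box, set $M=N|Q|$ and
$$\lambda=\min\Big(2s,\frac{4\beta}{6\beta+d}\Big)<\frac23,\qquad\rho=M^{-\lambda/2},\qquad J=\lceil2\log_2(1/\rho)\rceil,\tag{4}$$
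$$h_j^d=\frac1{M\rho^2\max(2^{-j},\rho)},\qquad h_Q=\max\Big\{(nM)^{-\frac1{2\beta+d}},\Big(\frac{\log^4N}m\Big)^{\frac1d}\Big\}.\tag{5}$$
Since $M\rho^3\ge1$ and $Nh_j^d\ge\rho^{-2}\ge N^{\lambda/4}$, these bandwidths are admissible once $N$ exceeds a constant $N_0$. For $N\le N_0$ we declare that no box is large. Finally, let $\mathcal U$ be a $(1/N)$-net of $\mathbb S$ with $O(N^{d-1})$ points.

> **Algorithm 1.** For $i=1,\dots,n$, let $Q$ be the box containing $Y_i$. If $Q$ is not large, set $\ell_i=\log|Q|$. Otherwise put $x=Y_{i-1}$ and $y=T_QY_i$, and proceed as follows.
>
> 1. Let $\hat u$ minimize $\hat G(u)=\sum_{j=0}^J\hat P_{x,h_j}[\Psi_j(\langle u,\cdot-y\rangle)]$ over $\mathcal U$, breaking ties by a fixed rule.
> 2. Let $\hat p$ be the projection of $\hat P_{x,h_0}[\mathbb I_{H_{\hat u,y}}]$ onto $[c_0,C_0]$.
> 3. Let $\tilde p=\tilde P_{x,h_Q}[\mathbb I_{H_{\hat u,y}}]$ and $\ell_i=\log(|Q|\hat p)+\tilde p/\hat p-1$.
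>
> **Output:** $\widetilde D=\min\{1,\exp(n^{-1}\sum_i\ell_i)\}$.

Step 3 deliberately uses a small bandwidth. Its noise enters linearly and averages out along the path.

**Computational issues.** The algorithm uses $O(nN^d\log N)$ arithmetic operations and function evaluations.

## 4 Application to Anomaly Detection

The depth of a normal path fluctuates on the scale $n^{-1/2}$ [9, Proposition 1]. To set an alarm threshold from its law, one wants the estimation error to be negligible on that scale. By Example 1, the bound (1) ensures this at best for $n=o(N^{2s/3})$, where $2s/3<1/3$. The exact range is much wider.

**Corollary 1.** *Let $\beta>d/2$.*

*(i) Along any sequence of pairs $(N,n)$, $\sqrt n\,\mathcal R(N,n)\to0$ if and only if $n/N\to0$.*

*(ii) Let $d=1$, assume (H1)–(H2), and let $\mathbf Y$ be an independent path drawn from $\Pi$. If $\Gamma_n$ has the Gamma$(n,1)$ law, then*
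$$\sup_t\big|\mathbb P(-n\log(2\widetilde D)>t)-\mathbb P(\Gamma_n>t)\big|\le C(n/N)^{s/2}.$$

For real-valued chains, Gamma quantiles thus give asymptotically correct false alarm rates whenever $n=o(N)$.

## 5 Concluding Remarks and Perspectives

The minimax risk has been identified up to constants for $\beta>d/2$. For $\beta\le d/2$ the exponent is determined, but a factor $N^{o(1)}$ separates our two bounds. The lower bounds use scored paths whose law differs from that of the training chain, as in anomaly detection. They do not exclude faster rates for paths known to be normal. The estimator uses $\beta$, $a$ and $b$. Adaptation to these parameters, and the case of unbounded state spaces, are left open.

# Appendix

Section A1 contains the deterministic geometry, and Section A2 the analysis of the weights. Section A3 proves the results of the article.

## A1 On Nearly Minimal Half-spaces

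**Lemma 1** (Localization). *Under (H1), (3) holds with constants depending only on $d,a,b$.*

*Proof.* For $y\in Q_0$ and $\Lambda\ge4$, the set $R\cap H_{u,y}$ contains the ball of radius $1/2$ centered at $y+u/2$. This gives $c_0$, and we take $C_0=b\Lambda^d$.

By affine invariance, $D_{\Pi_x}(T^{-1}y)=|Q|\inf_u\int_{T(E)\cap H_{u,y}}p_x$. For $u=-(1,\dots,1)/\sqrt d$ this integral is at most $b(2d)^d$.

Suppose that $T(E)\cap H_{u,y}\not\subset R$. The convex set $R\cap H_{u,y}$ then contains both the ball above and a point with a coordinate equal to $\Lambda$. So it contains a cone of volume at least $c_d(\Lambda-3)$, where $c_d>0$ depends only on $d$. Choose $\Lambda$ with $ac_d(\Lambda-3)>b(2d)^d$. Such directions then play no part in the infimum above, nor in the one defining $\Delta_x$. For all other directions the two integrals agree. ∎

We record two consequences. First,
$$c_0|Q|\le D_{\Pi_x}(y)\le C_0|Q|\qquad\text{for }y\in Q.\tag{6}$$
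Second, by (2) and (H3),
$$\mathbb E\log\big(1/D_\Pi(\mathbf Y)\big)\le C.\tag{7}$$

For the rest of this section, fix $Q$ and $x$ and drop the index $x$. The *mass* of a set is the integral of $p_x$ over its intersection with $R$. Identify the half-space $\{z:\langle u,z\rangle\ge t\}$ with the point $(u,t)$ of $\mathbb H=\mathbb S\times\mathbb R\subset\mathbb R^{d+1}$. Then $H_{u,y}$ corresponds to $\theta(u,y)=(u,\langle u,y\rangle)$. We use three immediate facts, for $y\in Q_0$.

- With $C_1=1+2\sqrt d$, we have $\|u-u'\|\le\|\theta(u,y)-\theta(u',y)\|\le C_1\|u-u'\|$.
- Mass is a $C$-Lipschitz function on $\mathbb H$.
- A slab of width $v$ with one face through $y$ has mass at least $c_1\min(v,1)$, because $R$ contains the unit ball around $y$.

Call $u$ *$\eta$-optimal at $y$* if $G(u,y)\le\Delta(y)+\eta$.

**Lemma 2** (Few points have two distant good directions). *Let $\alpha,\eta>0$, and let $\mathcal B\subset\mathbb H$ have diameter at most $\sigma$. Let $S$ be the set of $y\in Q_0$ with two $\eta$-optimal directions $u,u'$ such that $\|u-u'\|\ge\alpha$ and $\theta(u,y),\theta(u',y)\in\mathcal B$. Then $|S|\le C\eta\sigma^2/\alpha^2$.*

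*Proof.* We may assume $S\ne\emptyset$, so that $\alpha\le\min(\sigma,2)$. The claim is trivial if $\eta>c_1/2$. It also holds if $\eta>\sigma$, since $S$ lies in a slab of width $C\sigma$. Assume therefore that $\eta\le\min(\sigma,c_1/2)$.

*Case $\sigma\le1/2$.* Here $d\ge2$. Choose orthonormal coordinates $z=(\bar z,z_d)$ whose last vector is the normal of some element of $\mathcal B$. Every element of $\mathcal B$ has $u_d\ge1/2$, and takes the form $\{z_d\ge l(\bar z)\}$ with $l$ affine and $\|\nabla l\|\le2\sigma$. The unit normal is a $1$-Lipschitz function of $\nabla l$.

For integer $k$, let $S_k=\{y\in S:(k-1)\eta<\Delta(y)\le k\eta\}$. Masses vary by at most $C\sigma$ on $\mathcal B$, so at most $C\sigma/\eta$ of these sets are nonempty. Fix a nonempty one. Let $\underline l$ be the infimum of the functions $l$ describing elements of $\mathcal B$ of mass at most $(k+1)\eta$. It is finite, concave and $2\sigma$-Lipschitz. We claim that, with $C_2=4/c_1$,
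$$y_d-C_2\eta\le\underline l(\bar y)\le y_d\qquad\text{for }y\in S_k.\tag{8}$$

The two half-spaces attached to $y$ take part in the infimum, which gives the upper bound. Now suppose that a half-space taking part has $l(\bar y)=y_d-v$ with $v>0$. It is the union of a half-space through $y$, of mass above $(k-1)\eta$, and an adjacent slab of width at least $v/2$. Hence $c_1\min(v/2,1)<2\eta$, and $v\le C_2\eta$. This proves (8).

The slopes of the two half-spaces attached to $y$ differ by at least $\alpha/\sqrt d$ along some coordinate vector $e_j$, $j<d$. Both affine functions dominate $\underline l$ and equal $y_d$ at $\bar y$. With $\tau=3\sqrt d\,C_2\eta/\alpha$, (8) gives
$$2\underline l(\bar y)-\underline l(\bar y+\tau e_j)-\underline l(\bar y-\tau e_j)\ge\tau\alpha/\sqrt d-2C_2\eta=C_2\eta.$$
The left-hand side is a nonnegative function of $\bar y$. Its integral along a line parallel to $e_j$ is $\tau^2$ times the total variation of the slope, hence at most $4\sigma\tau^2$.

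By Markov's inequality and Fubini's theorem, the projection of $S_k$ on the first $d-1$ coordinates has measure at most $C\sigma\tau^2/\eta$. By (8), $|S_k|\le C\sigma\tau^2\le C\sigma\eta^2/\alpha^2$. Summing over $k$ concludes this case.

*Case $\sigma>1/2$.* Let $\alpha_0=1/(8C_1)$. Cover $\theta(\mathbb S\times Q_0)$ by $O(1)$ balls of radius $1/8$. If $\|u-u'\|\le\alpha_0$, both half-spaces lie in one of the doubled balls. By the first case, such pairs contribute at most $C\eta/\alpha^2$.

If $\|u-u'\|>\alpha_0$, approximate $(u-u')/\|u-u'\|$ by a vector $e$ in a fixed finite $(\alpha_0/4)$-net of $\mathbb S$. Then $\langle e,u\rangle\ge\alpha_0/4$ and $\langle e,u'\rangle\le-\alpha_0/4$. Suppose that $y$ and $y+ve$, with $v>0$, are both assigned to $e$. Use the first direction at $y$, the second direction at $y+ve$, and the slab bound. This gives
$$\Delta(y+ve)\le\Delta(y)+\eta-cv,\qquad\Delta(y)\le\Delta(y+ve)+\eta-cv.$$
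Hence $v\le\eta/c$. By Fubini's theorem, these pairs contribute at most $C\eta$. ∎

**Lemma 3** (Bessel inequality for ridge functions). *Let $\psi_*$ be a real Schwartz function with Fourier support in $\{1/2\le|\xi|\le2\}$, and let $0<\sigma\le1$. Let $(u_i,t_i)$ be a finite family in $\mathbb H$ with at most $K$ members in any ball of radius $\sigma$. For $f\in L^2(R)$,*
$$\sum_i\Big|\int_Rf(z)\,\psi_*\Big(\frac{\langle u_i,z\rangle-t_i}\sigma\Big)dz\Big|^2\le C_{\psi_*}K\sigma\|f\|_2^2.$$

*Proof.* Take a real Schwartz function $\chi$ with $\chi\ge1$ on $[0,\Lambda]^d$ and Fourier support in the unit ball. Put $A_i(z)=(\langle u_i,z\rangle-t_i)/\sigma$ and $\chi_i=\chi\,\psi_*(A_i)$.

The Fourier support of $\chi_i$ lies within distance $1$ of $\{\xi u_i/\sigma:1/2\le|\xi|\le2\}$. So $\langle\chi_i,\chi_{i'}\rangle=0$ unless $\|u_i-\iota u_{i'}\|\le4\sigma$ for a sign $\iota$. In that case,
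$$1+|t_i-\iota t_{i'}|/\sigma\le(1+|A_i(z)|)(1+|A_{i'}(z)|)(1+4\|z\|).$$
The function $(1+|A_{i'}|)^2|\psi_*(A_{i'})|$ is bounded, and
$$\int\chi^2\,(1+4\|z\|)^2(1+|A_i|)^2\,|\psi_*(A_i)|\,dz\le C\sigma.$$
Therefore $|\langle\chi_i,\chi_{i'}\rangle|\le C\sigma(1+|t_i-\iota t_{i'}|/\sigma)^{-2}$.

The absolute row sums of the Gram matrix of the $\chi_i$, and hence its operator norm, are at most $CK\sigma$. Apply the resulting Bessel inequality to $f\,\mathbb I_R/\chi$. ∎

The next lemma is the key step. A perturbation at frequency $2^j$ may be as large as $2^{j/2}r$ and still cost only about $r^2$.

**Lemma 4** (Second-order loss). *Let $r>0$ and $J\ge1$. For $1\le j\le J$, let $f_j\in L^2(R)$ satisfy $\|f_j\|_2^2\le2^jr^2$, and put*
$$F_j(u,t)=\int_Rf_j(z)\,\Psi_j(\langle u,z\rangle-t)\,dz.$$
*Let $\hat u,u^*$ be measurable maps from a Borel set $A\subset Q_0$ to $\mathbb S$, with $u^*(y)$ being $r^2$-optimal at $y$. Suppose that on $A$ the excess $\mathrm{ex}(y)=G(\hat u,y)-\Delta(y)$ satisfies*
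$$\mathrm{ex}(y)\le r^2+r\|\hat u-u^*\|+\sum_{j=1}^J\big|F_j(\theta(\hat u,y))-F_j(\theta(u^*,y))\big|.\tag{9}$$
*Then $\int_A\mathrm{ex}\le CJ^4r^2\log(2+1/r)$.*

*Proof.* For $\eta\ge2r^2$, let $A_\eta=\{y\in A:\eta<\mathrm{ex}(y)\le2\eta\}$ and $\zeta=\eta/(2J+2)$. On $A_\eta$ both directions are $2\eta$-optimal, and one of the last $J+1$ terms of (9) is at least $\zeta$. By Lemma 2 with $\mathcal B=\theta(\mathbb S\times Q_0)$, the points where $r\|\hat u-u^*\|\ge\zeta$ have measure at most $C\eta r^2/\zeta^2$.

Consider now the points where the term involving $F_j$ is at least $\zeta$. Put $\sigma=2^{-j}$ and take a maximal $\sigma$-separated subset of $\theta(\mathbb S\times Q_0)$. Let $\mathcal B_i$ be the closed balls of $\mathbb H$ of radius $(1+C_1)\sigma$ around its points. Put
$$W_i=\max_{\mathcal B_i}\big(|F_j|+\sigma\|\nabla F_j\|\big),$$
where the gradient is taken in $\mathbb R^{d+1}$. Apply Lemma 3 at the maximizers, to the pairs $(f_j,\psi)$, $(f_j,\psi')$ and $(z_kf_j,\psi')$, $k\le d$. It gives
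$$\sum_iW_i^2\le C\sigma\|f_j\|_2^2\le Cr^2.\tag{10}$$

Suppose first that $\|\hat u-u^*\|\le\sigma$. The image under $\theta(\cdot,y)$ of the short arc from $u^*$ to $\hat u$ lies in some $\mathcal B_i$. So $\zeta\le CW_i\|\hat u-u^*\|/\sigma$. By Lemma 2 with $\alpha=\zeta\sigma/(CW_i)$, the points attached to $i$ have measure at most $C\eta W_i^2/\zeta^2$. By (10), the total is at most $C\eta r^2/\zeta^2$.

Suppose next that $\|\hat u-u^*\|>\sigma$. One of the two half-spaces lies in a ball $\mathcal B_i$ with $W_i\ge\zeta/2$. By (10), there are at most $Cr^2/\zeta^2$ such balls. Fix one of them, and fix one of the $j+1$ dyadic values $\alpha\in[\sigma,1]$. If $\alpha<\|\hat u-u^*\|\le2\alpha$, both half-spaces are within $C\alpha$ of the center of $\mathcal B_i$. Lemma 2 bounds the measure of these points by $C\eta$. The total is at most $CJ\eta r^2/\zeta^2$.

Summing over $j$ gives $|A_\eta|\le CJ^4r^2/\eta$. Since $\mathrm{ex}\le C_0$, it remains to sum $2\eta|A_\eta|$ over $\eta=2r^2,4r^2,\dots$ below $C_0$, and to add $2r^2$. ∎

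## A2 On the Sequential Weights

Let $\mathcal F_k=\sigma(X_0,\dots,X_k)$. For a bounded function $\varphi$ on $R$,
$$\hat P_{x,h}[\varphi]=\int_R\varphi p_x+\int_R\varphi f+Z[\varphi],\tag{11}$$
where
$$f=\sum_kw_kp_{X_k}-p_x,\qquad Z[\varphi]=\frac1{|Q|}\sum_kw_k\big(\varphi(TX_{k+1})-\mathbb E[\varphi(TX_{k+1})\mid\mathcal F_k]\big).$$
The function $f$ does not depend on $\varphi$. Since $w_k$ is $\mathcal F_k$-measurable, $Z[\varphi]$ is a sum of martingale differences.

**Lemma 5.** *Assume (H1)–(H2). Let $N>N_0$ and let $h$ be admissible. The following hold for any initial law.*

*(a) $\mathbb E\|f\|_\infty\le C(h^\beta+1/N)$. Moreover, $\|f\|_\infty\le C(h^\beta\log^4N+1/N)$ with probability at least $1-C/N^2$.*

*(b) For each fixed $\varphi$, with probability at least $1-2e^{-\log^2N}$,*
$$|Z[\varphi]|\le C\log^6N\Big(\frac{\|\varphi\|_2}{\sqrt{Mh^d}}+\frac{\|\varphi\|_\infty}{Mh^d}\Big).$$

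*(c) The weights $w_k$ and $w_k'$ attached to $(x,h)$ and $(x',h)$ satisfy*
$$\mathbb E|w_kw_k'|\le Cm^{-2}h^{-d}\,\mathbb I\{\|x-x'\|_\infty\le2h\}.$$

*Proof.* We have $\gamma_k\le\bar\gamma:=\log^4N/(mh^d)\le1$. Therefore
$$\|V_k\|^2\le\|V_{k-1}\|^2-\gamma_k\langle V_{k-1},U_k\rangle^2.$$
It follows that $\|V_k\|\le1$, $|w_k|\le\bar\gamma$ and $\sum_kw_k^2\le\bar\gamma$.

The set $[-1,1]^d\cap(E-x)/h$ contains a unit cube. By (H1) and compactness of the family of such cubes, $\mathbb E[U_kU_k^\top\mid\mathcal F_{k-1}]\succeq ch^dI$. Also, $1/\tau_k-1/\tau_{k-1}\le1/(m\tau_k^2)$ and $\tau_0=1$. Hence
$$\mathbb E\|V_k\|^2\le\exp\Big(-c\sum_{i\le k}\frac1{m\tau_i^2}\Big)\le Ce^{-c/\tau_k}.$$
Since $\tau_{k-1}\le2\tau_k$, we obtain
$$\gamma_k^2\,\mathbb E\|V_{k-1}\|^2\le C(mh^d)^{-2},\qquad\mathbb E\|V_m\|^2\le Ce^{-c\log^2N}.\tag{12}$$

We have $|w_k|\le\gamma_k\|V_{k-1}\|\,\mathbb I\{\|X_k-x\|_\infty\le h\}$. Given $\mathcal F_{k-1}$, the last event has probability at most $b(2h)^d$. So (12) and the Cauchy–Schwarz inequality give (c), and also $\mathbb E\sum_k|w_k|\le C$.

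By construction, $\sum_kw_kU_k=U(0)-V_m$. A Taylor expansion of $\pi(\cdot,T^{-1}z)$ at $x$ then gives
$$\|f\|_\infty\le C\|V_m\|+Ch^\beta\sum_k|w_k|.$$
This proves the first part of (a). The number $n_x$ of indices $k$ with $\|X_k-x\|_\infty\le h$ satisfies $\mathbb Ee^{n_x}\le e^{Cmh^d}$. So $\sum_k|w_k|\le\bar\gamma n_x\le C\log^4N$, except with probability at most $e^{-mh^d}$. By (12), $\|V_m\|\le1/N$ except with probability at most $C/N^2$. This proves the second part.

For (b) we use Freedman's inequality [10]. A martingale started at $0$, with increments bounded by $B$ and predictable variation at most $v$, exceeds $\sqrt{2vt}+Bt$ in absolute value with probability at most $2e^{-t}$. Apply it with $B=2\bar\gamma\|\varphi\|_\infty/|Q|$, $v=b\bar\gamma\|\varphi\|_2^2/|Q|$ and $t=\log^2N$. ∎

## A3 Technical Proofs

### Proof of Proposition 1

(i) Let $S=n^{-1}\sum_i\delta_i/\min(D_i,\hat D_i)$. By (L) and the arithmetic–geometric mean inequality, both $D_{\hat\Pi}/D_\Pi$ and its inverse are at most $1+S$. So this ratio lies in $[1-S,1+S]$.

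Equality occurs for the half-space depth with $n=d=1$ and $x_1=1/4$. Take $\Pi_{x_0}$ uniform on $[0,1]$ and $\hat\Pi_{x_0}$ uniform on $[-1/8,7/8]$. Letting $\epsilon\uparrow1/4$ shows that the constant is optimal.

(ii) We have $D_i\le\hat D_i+\delta\le D_i+2\delta$, and $KD_i$ stochastically dominates a uniform variable. With $v=2K\delta$, the expectation is therefore at most
$$\int_0^1\log(1+v/t)\,dt=\log(1+v)+v\log(1+1/v)\le v\log(e+e/v).\qquad∎$$

### Proof of Theorem 1(i)

The first inequality holds because $\widetilde D$ and $D_\Pi(\mathbf Y)$ are at most $1$. Truncation at $1$ can only reduce the logarithmic error. It thus suffices to bound $\mathbb E|n^{-1}\sum_i(\ell_i-\log D_i)|$.

On boxes that are not large, (6) gives $|\ell_i-\log D_i|\le C$. This settles the case $N\le N_0$. For $N>N_0$, the total volume of these boxes is at most $N^{-1/2}\sum_Q|Q|^{1/3}$. By (2) and (H3), they contribute at most $CN^{-1/2}$. Now fix a large box $Q$.

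**Step 1: the preliminary estimates.** We show that, for each $x\in E$,
$$\mathbb E\int_{Q_0}\Big\{G_x(\hat u,y)-\Delta_x(y)+\big(\hat p-G_x(\hat u,y)\big)^2\Big\}dy\le C\rho^2\log^{19}N.\tag{13}$$
Write $f_j$ and $Z_j$ for the terms of (11) at bandwidth $h_j$.

*Bias.* The inequality $\sigma(M\rho^2\sigma)^{-2\beta/d}\le\rho^2$ holds at $\sigma=1$ because $\lambda\le2s$. It holds at $\sigma=\rho$ because $\lambda\le4\beta/(6\beta+d)$. By monotonicity it holds on $[\rho,1]$, and so $h_j^{2\beta}\le2^j\rho^2$. By Lemma 5(a), on an event $\mathcal E$ of probability at least $1-C/N$,
$$\|f_j\|_\infty\le C2^{j/2}\rho\log^4N\qquad(0\le j\le J).\tag{14}$$
Neither $\mathcal E$ nor the $f_j$ depend on $y$.

*Noise.* Let $u^*(y)$ minimize $G_x(\cdot,y)$ over $\mathcal U$. This direction is deterministic and $(C/N)$-optimal. For $u\in\mathcal U$, put $\alpha=\|u-u^*\|$ and
$$\varphi_{j,u}=\Psi_j(\langle u,\cdot-y\rangle)-\Psi_j(\langle u^*,\cdot-y\rangle).$$
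On $R$ we have
$$\|\varphi_{j,u}\|_\infty\le C\min(1,2^j\alpha),\qquad\|\varphi_{j,u}\|_2\le C2^{-j/2}\min(1,2^j\alpha).$$
For $2^j\alpha\ge1$ this follows by bounding the two terms separately. Otherwise it follows by differentiating along the arc from $u^*$ to $u$.

Apply Lemma 5(b), with $Mh_j^d$ given by (5), and take a union bound over $j$ and $u$. For each $y$, with probability at least $1-C/N$, all $j\le J$ and $u\in\mathcal U$ satisfy
$$|Z_j[\varphi_{j,u}]|\le C(\rho\alpha+\rho^2)\log^6N,\qquad|Z_0[\mathbb I_{H_{u,y}}]|\le C\rho\log^6N.\tag{15}$$
The term $\rho\alpha$ covers the scales $2^{-j}\ge\rho$, and the term $\rho^2$ covers the others. Let $A$ be the random set of $y\in Q_0$ at which (15) holds. Then $\mathbb E|Q_0\setminus A|\le C/N$.

*Conclusion.* Replacing $\mathbb I_{H_{u,y}}$ by $\Phi(2^J\langle u,\cdot-y\rangle)$ changes $G_x(u,y)$ by at most $C2^{-J}\le C\rho^2$. On $\mathcal E$ we also have $|\int_R\varphi_{0,u}f_0|\le C\rho\alpha\log^4N$.

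Combine these bounds with (11), (14), (15) and $\hat G(\hat u)\le\hat G(u^*)$. Since $J\le C\log N$ and $1/N\le\rho^2$, the hypotheses of Lemma 4 hold on $\mathcal E$, for the set $A$, with $r=C\rho\log^7N$. On $\mathcal E$ and for $y\in A$, (14) and (15) also give $|\hat p-G_x(\hat u,y)|\le C\rho\log^6N$. The integrand of (13) is always bounded, so (13) follows.

**Step 2: the correction.** Let $I=\{i\ge1:Y_i\in Q\}$. For $i\in I$, write $G_i=G_{Y_{i-1}}(\hat u_i,TY_i)$ and $\Delta_i=\Delta_{Y_{i-1}}(TY_i)$. By (3),
$$\ell_i-\log D_i=\Big(\log\frac{\hat p_i}{G_i}+\frac{G_i}{\hat p_i}-1\Big)+\log\frac{G_i}{\Delta_i}+\frac{\tilde p_i-G_i}{\hat p_i}.$$
The first two terms are bounded in absolute value by $C(\hat p_i-G_i)^2$ and $C(G_i-\Delta_i)$. By (H3) and (13), they contribute at most $C|Q|M^{-\lambda}\log^{19}N$ to the risk.

For the last term, condition on $\mathbf Y$ and $\mathcal F_{m+1}$. Then $\hat u_i$ and $\hat p_i\ge c_0$ are fixed, and the second half of the training data is a chain with kernel $\Pi$. Decompose $\tilde p_i-G_i$ by (11). By Lemma 5(a), the bias parts contribute at most $C|Q|(h_Q^\beta+1/N)$.

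The remaining part, $S_Q=n^{-1}\sum_{i\in I}Z^{(i)}/\hat p_i$, is a single martingale sum over $k$. Here $Z^{(i)}$ is the noise term of $\tilde p_i$, with weights $w_{k,i}$. A transition lands in $T^{-1}R$ with conditional probability at most $C|Q|$. So the $k$-th increment has conditional variance at most
$$\frac C{n^2|Q|}\Big(\sum_{i\in I}|w_{k,i}|\Big)^2.$$
By Lemma 5(c),
$$\mathbb E S_Q^2\le\frac C{n^2N|Q|h_Q^d}\ \mathbb E\,\#\big\{(i,i')\in I^2:\|Y_{i-1}-Y_{i'-1}\|_\infty\le2h_Q\big\}.$$
A pair with $|i-i'|\le1$ is counted with probability at most $b|Q|$. If $i'\ge i+2$, apply (H3) successively to $Y_{i'}$, $Y_{i'-1}$ and $Y_i$. The probability is then at most $C|Q|^2h_Q^d$. Consequently
$$\mathbb E|S_Q|\le C\big\{(nNh_Q^d)^{-1/2}+(|Q|/N)^{1/2}\big\}\le C\big\{|Q|^{1/2-s}(Nn)^{-s}+|Q|^{1/2}N^{-1/2}\big\}.$$

**Step 3: summation over boxes.** By (5),
$$|Q|h_Q^\beta\le|Q|^{1-s}(Nn)^{-s}+C|Q|(N^{-1}\log^4N)^{\beta/d}.$$
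Every contribution thus carries a positive power of $|Q|$. By (2), the risk is at most
$$C\big\{(Nn)^{-s}+N^{-1/2}+N^{-\lambda}\log^{19}N+(N^{-1}\log^4N)^{\beta/d}\big\}.$$
If $\beta>d/2$, then $\lambda>1/2$ and the last two terms are $O(N^{-1/2})$. If $\beta\le d/2$, then $\lambda=2s\ge\beta/d$ and they are $O(N^{-\beta/d}\log^{19}N)$. ∎

### Proof of Theorem 1(ii)

**Step 1: a perturbation that raises the depth.** Let $E'=[1/4,3/4]^d$ and $g=1-2^d\,\mathbb I_{E'}$. For $|t|\le2^{-d-1}$, let $P_t$ have density $1+tg$ on $E$. For $y\in(0,1)^d$ put
$$\Upsilon(t,y)=\log\frac{D_{P_t}(y)}{D_{P_0}(y)},\qquad\Theta(t,y)=\Upsilon(t,y)-\Upsilon(-t,y).$$
Comparing densities gives $|\Upsilon(t,y)|\le C|t|$. We claim that, for a fixed small cube $E_0$ at the origin,
$$\Theta(t,y)\ge2t\,\mathbb I\{y\in E_0\}\qquad(t\ge0).\tag{16}$$

By central symmetry, only half-spaces $H$ whose interior misses the center of $E$ matter for $D_{P_t}$. For these, dilation about the center gives $2^d|H\cap E'|\le|H\cap E|$. So $P_t(H)$ is nondecreasing in $t$, and $\Theta(t,y)\ge0$ for $t\ge0$.

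Any half-space meeting $E'$ has $P_t$-mass at least $c$. For $y$ near the origin, the infimum can therefore be restricted to half-spaces missing $E'$. Then $D_{P_t}(y)=(1+t)D_{P_0}(y)$, which proves (16).

The function $t\mapsto D_{P_t}(y)$ is concave and positive, so it has one-sided derivatives at $0$. Hence $\Theta(t,y)/t$ converges boundedly, as $t\to0$, to a limit $\Theta_0(y)\ge2\,\mathbb I_{E_0}(y)$.

For $1/h\in4\mathbb N$, divide $E$ into $h^{-d}$ cubic cells of side $h$. The function $g$ is constant inside each cell. Fix a nonzero smooth function $\phi$ with $|\phi|\le1$, supported inside $(0,1/2)\times(0,1)^{d-1}$ and odd under $z_1\mapsto1/2-z_1$. Let $\phi_j$ be its rescaled copy on cell $j$, with the same height. Put $\bar t=\frac12\min(1-a,b-1)$.

All the kernels below satisfy (H1)–(H2) when their amplitude $\varepsilon$ is at most a small multiple of $h^\beta$. Indeed, the $\phi_j$ have disjoint supports and derivatives of order $k$ bounded by $Ch^{-k}$.

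**Step 2: the terms $(Nn)^{-s}$ and $N^{-1/2}$.** Draw independent uniform signs $\vartheta$ and $\omega_j$, and put $f_\omega=\sum_j\omega_j\phi_j$. The training chain starts from the uniform law and has density
$$\pi_\omega(x,y)=1+\varepsilon f_\omega(x)g(y).$$
Given the signs, the $Y_i$ are i.i.d. with density $q=1+\bar t\,\vartheta\operatorname{sgn}f_\omega$. Write $D_\omega$ for the Markov depth of $\mathbf Y$ under $\pi_\omega$.

Let $\omega'$ be obtained from $\omega$ by flipping the signs of the cells visited by $\mathbf Y$. The involution $(\mathbf Y,\omega,\vartheta)\mapsto(\mathbf Y,\omega',-\vartheta)$ preserves the joint law, and $D_{\omega'}=D_{-\omega}$.

By the chain rule, the Kullback–Leibler divergence between the training laws under $\omega$ and $\omega'$ is at most $CN\varepsilon^2\min\{1,(n+1)h^d\}$. We use either of the choices
$$h^{-1}=4\big\lceil(Nn)^{1/(2\beta+d)}\big\rceil,\quad\varepsilon=ch^\beta,\qquad\text{or}\qquad h=\tfrac14,\quad\varepsilon=cN^{-1/2}.$$
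For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Apply the two-point inequality conditionally on $(\mathbf Y,\omega)$, and average using the involution. This gives
$$\mathcal R(N,n)\ge\tfrac14\,\mathbb E|D_\omega-D_{-\omega}|.$$

Let $\Xi=\log(D_\omega/D_{-\omega})=n^{-1}\sum_i\Theta(\varepsilon f_\omega(Y_{i-1}),Y_i)$. The oddness of $\phi$ and of $\Theta(\cdot,y)$, together with (16), gives
$$\mathbb E[\vartheta\,\Xi\mid\omega,\vartheta]=\bar t\iint|\Theta(\varepsilon f_\omega(x),y)|\,q(y)\,dx\,dy\ge c\varepsilon.$$
Since $|\Xi|\le C\varepsilon$, we have $|\Xi|\ge c\varepsilon/2$ with probability at least some $c'>0$. By (7) and Markov's inequality, $\min(D_\omega,D_{-\omega})\ge c''>0$ with probability at least $1-c'/2$. Thus $\mathcal R(N,n)\ge c\varepsilon$ for both choices.

**Step 3: the term $N^{-\beta/d-\kappa}$.** By Step 2 and the inequality $s\le\beta/d$, we may assume that $\beta<d/2$ and that $N$ and $n$ exceed any given constant. Fix an integer $k\ge\beta/(d\kappa)$. Choose $h$ so that $h^d$ is of the order of a small multiple of $N^{-1-1/k}$, and let $\varepsilon=ch^\beta$. It suffices to prove $\mathcal R(N,n)\ge c\varepsilon$.

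*Two priors.* Let $t$ be uniform on $[-\bar t,\bar t]$. Let $\mathsf L$ be the Legendre polynomial of degree $k+1$ on this interval, so that $|\mathsf L|\le1$ and $\mathbb E[t^i\mathsf L(t)]=0$ for $i\le k$. Rodrigues' formula and $k+1$ integrations by parts show that $c_k=\mathbb E[\mathsf L(t)/(1+t)]\ne0$. Choose the sign of $\mathsf L$ so that $c_k>0$.

Under the prior $\pm$, let the pairs $(t_j,\omega_j)$ be i.i.d., with $t_j$ distributed as $t$, $\omega_j\in\{-1,1\}$ and $\mathbb E[\omega_j\mid t_j]=\pm\mathsf L(t_j)$. Let $\xi_j$ equal $1$ on the half of cell $j$ that carries $\phi_j$, $-1$ on the other half, and $0$ elsewhere. Put
$$\mu=1+\sum_jt_j\xi_j,\qquad f=\sum_j\frac{\omega_j\phi_j}{1+t_j},\qquad\pi(x,y)=\mu(y)\big(1+\varepsilon f(x)g(y)\big).$$
This is a transition density, because $\int\mu=1$ and $\int\mu g=0$. Start the training chain from $\mu$. Under both priors, let the $Y_i$ be i.i.d. with the fixed density $q=1+\bar t\sum_j\operatorname{sgn}\phi_j$.

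*The data hardly distinguish the priors.* Let $j(i)$ be the cell of $x_i$. The training likelihood equals
$$\mu(x_N)\prod_{i<N}\big(1+t_{j(i)}\xi_{j(i)}(x_i)+\varepsilon\,\omega_{j(i)}\phi_{j(i)}(x_i)g(x_{i+1})\big).$$
It is a product over cells of polynomials in $(t_j,\omega_j)$, each of degree at most the number of visits to the cell. The two laws of $(t_j,\omega_j)$ have the same moments up to degree $k$.

The two mixture densities therefore agree unless some cell is visited more than $k$ times. That event has probability at most $h^{-d}\big((N+1)bh^d\big)^{k+1}\le1/4$, by the choice of $h$. So the two laws of the data are within $1/4$ in total variation.

*The effect of $\mu$ on the depth is negligible.* Let
$$\delta=\sup_H\Big(\Big|\int_{H\cap E}(\mu-1)\Big|+\Big|\int_{H\cap E}(\mu-1)g\Big|\Big),$$
the supremum being over half-spaces. Each integral is a sum of $h^{-d}$ independent centered terms bounded by $Ch^d$, and it is Lipschitz in $H$. Hoeffding's inequality on a net of mesh $h^d$ gives $\mathbb E\delta\le Ch^{d/2}\sqrt{\log(1/h)}$.

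Fix $\nu\in(2\beta/d,1)$. By (L) and (6), for $y$ in a box $Q$,
$$\big|\log D_{\Pi_x}(y)-\log D_{P_{\varepsilon f(x)}}(y)\big|\le C\min(1,\delta/|Q|)\le C(\delta/|Q|)^\nu.$$
Let $D^0$ be the Markov depth of $\mathbf Y$ under the uniform kernel, which is an observable quantity. Put $\Xi=n^{-1}\sum_i\Upsilon(\varepsilon f(Y_{i-1}),Y_i)$. By (2), uniformly in $n$,
$$\mathbb E_\pm\big|\log(D_\Pi(\mathbf Y)/D^0)-\Xi\big|\le C(\mathbb E\delta)^\nu=o(\varepsilon)\qquad(N\to\infty).\tag{17}$$

*The depths differ under the two priors.* The priors are exchanged by $\omega\mapsto-\omega$. Step 1 and dominated convergence give
$$\mathbb E_+\Xi-\mathbb E_-\Xi=\mathbb E_+\iint\Theta(\varepsilon f(x),y)\,q(x)q(y)\,dx\,dy=\varepsilon\Big(c_k\,\bar t\,\|\phi\|_1\int\Theta_0\,q+o(1)\Big).$$
Call this gap $\Sigma$. It is of order $\varepsilon$ and positive for large $N$.

The summands of $\Xi$ are $O(\varepsilon)$. Two summands with $|i-i'|\ge2$ involve independent pairs of states. They also involve independent prior parameters, unless $Y_{i-1}$ and $Y_{i'-1}$ share a cell. Their covariance is thus $O(\varepsilon^2h^d)$, and
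$$\operatorname{Var}_\pm\Xi\le C\varepsilon^2(1/n+h^d).$$

Combine this with (17) and (7). For large $N$ and $n$, under either prior and with probability at least $0.9$,
$$\big|\log(D_\Pi(\mathbf Y)/D^0)-\mathbb E_\pm\Xi\big|\le\Sigma/4\qquad\text{and}\qquad D_\Pi(\mathbf Y)\ge c.$$
Suppose that an estimator $\hat D$ had maximal risk below a sufficiently small multiple of $\varepsilon$. By Markov's inequality, comparing $\hat D$ with $D^0\exp\big((\mathbb E_+\Xi+\mathbb E_-\Xi)/2\big)$ would identify the prior with probability at least $0.8$ in each case. This contradicts the total variation bound $1/4$.

The maximum of the three lower bounds is at least one third of their sum, which completes the proof. ∎

### Proof of Corollary 1

Here $1/4<s<1/2$. For $n\le N$, Theorem 1(i) therefore gives
$$\sqrt n\,\mathbb E\big|\log(\widetilde D/D_\Pi(\mathbf Y))\big|\le C(n/N)^s.$$
Theorem 1(ii) gives $\sqrt n\,\mathcal R(N,n)\ge c\sqrt{n/N}$ for all $n$. This proves (i).

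In (ii) we may assume $n\le N$. By the conditional probability integral transform, the variables $2D_i$ are i.i.d. uniform on $[0,1]$. So $-n\log(2D_\Pi(\mathbf Y))$ has the law of $\Gamma_n$. The density of $\Gamma_n/\sqrt n$ is bounded uniformly in $n$. By Markov's inequality, the supremum is thus at most $Cv+C(n/N)^s/v$ for every $v>0$. Take $v=(n/N)^{s/2}$. ∎
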